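# An Ordinal Gap in Disjunctive Mu-Calculus with the Freeze Quantifier and One Register

Claude

*Autonomous unpublished manuscript*

**Summary.** Takata, Onishi, Senda and Seki introduced $\mu^\downarrow_{\mathrm d\omega}$-calculus, a logic on infinite data words that is equivalent to Büchi register automata. Its satisfaction relation is defined in terms of itself. We ask how many times, counted by ordinals, this definition must be unfolded before it gives the right answer on every word. Without registers, the possible answers are exactly the ordinals below $\omega^2$. We prove that with one register exactly two more are possible, namely $\omega^2$ and $\omega_1$. We also prove that the language of a Büchi automaton with one register is either in the Borel class $\mathbf\Pi^0_\omega$ or complete analytic. With two registers, both gaps disappear.

## 1. Introduction

A register automaton (RA) [1] reads words whose positions carry data values from an infinite set. It can store the current value and test later values for equality with it. Takata et al. [2] introduced $\mu^\downarrow_{\mathrm d\omega}$-calculus, in which a specification is a system of recursive equations, and proved that it defines exactly the languages of nondeterministic Büchi RA. Unlike the alternation-free calculus of Jurdziński and Lazić [3], it lets the two kinds of recursion, finite and infinite, depend on each other. Its semantics has two steps. First, a least fixed point collects the finite computations. Then a circular clause [2, Definition 5] says that a variable holds if a finite computation leads to a later position where an $\omega$-variable holds.

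The first step is complete after $\omega$ iterations [2]. We ask how long the second takes. The *depth* of a system is the least ordinal $\alpha$ such that unfolding the circular clause $\alpha$ times yields the language of the system.

Earlier work suggests two opposite answers. On trees and transition systems, there are gaps. Every ordinal below $\omega^2$ is a closure ordinal of the modal $\mu$-calculus [4], and the alternation-free fragment has no others [5]. Ordinal ranks in monadic second-order logic are either bounded below $\omega^2$ or unbounded in $\omega_1$ [6]. A Büchi tree language is either weakly definable or complete analytic [7]. On words, however, unbounded memory tends to fill such gaps. Finkel [8] showed that Büchi automata with a single counter already recognize languages of every nonzero recursive Borel rank. To our knowledge, neither the depths nor the possible Borel ranks have been determined for RA.

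In this paper, we prove the following.

- For a system with one register, either the depth is at most $\omega^2$ and the language is in $\mathbf\Pi^0_\omega$, or the depth is $\omega_1$ and the language is complete analytic (Theorem 1). In the first case, the system is equivalent to the conjunction of an explicit sequence of alternation-free systems.
- Every ordinal up to and including $\omega^2$ is the depth of a system with one register. Depth $\omega^2$ is impossible without registers (Theorem 2).
- With two registers, countable depths exceed every recursive ordinal, and so do Borel ranks (Theorem 3). This follows from Finkel's theorem by a simple simulation.

The main difference from the case of trees is that all runs read the same input, so we cannot modify one branch of a computation independently of the others. Instead, we keep the letters of one word and exchange data values at infinitely many positions. With one register, two values held by the same set of states can be exchanged without changing the set of reachable configurations. This symmetry underlies the decision procedures of [1] and [9]. Here the difficulty is that an exchange redirects every run holding either value, and infinitely many exchanges may create unintended accepting runs. We use two ultrafilters to choose exchanges that avoid this.

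## 2. Preliminaries

Let $\mathbb N=\{0,1,\ldots\}$. Let $\Sigma$ be the power set of a finite set of atomic propositions, and let $\mathbb D$ be a countably infinite set with a designated element $\bot$. A *data word* is a sequence $w=(b_0,d_0)(b_1,d_1)\cdots$ in $(\Sigma\times\mathbb D)^\omega$.

A *system* $\sigma$ with $k$ registers has finitely many variables. One is the main variable, and some are designated as $\omega$-variables. Each variable $V$ has an equation
$$V=\bigvee_j\big({\downarrow_{R_j}}\mathsf X V_j\land\phi_j\big).$$
Here $R_j\subseteq\{1,\ldots,k\}$, and $\phi_j$ is a conjunction of atomic propositions, tests $\uparrow_r$, and their negations. The test $\uparrow_r$ says that register $r$ contains the current data value. We call $(V,\phi_j,R_j,V_j)$ a *rule*. We omit $\downarrow_\emptyset$ and trivial tests, and drop register indices when $k=1$. The empty disjunction is $\mathtt{ff}$.

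A *configuration* is a triple $(V,\theta,i)$ with $\theta\in\mathbb D^k$ and $i\in\mathbb N$. It is *marked* if $V$ is an $\omega$-variable. Given $w$, we write $(V,\theta,i)\to(V',\theta',i+1)$ if there is a rule $(V,\phi,R,V')$ such that $\phi$ holds at position $i$ under $\theta$, and $\theta'$ is obtained by storing $d_i$ in the registers of $R$. Every configuration has finitely many successors.

The initial configuration $c_{\rm in}$ has the main variable, the assignment $\bot^k$ and position $0$. A *run* is an infinite path from $c_{\rm in}$. It is *accepting* if it contains infinitely many marked configurations. The language $L(\sigma)$ consists of the words that have an accepting run.

This form of systems loses no generality. By [2, Lemma 1 and Theorem 1], every system of $\mu^\downarrow_{\mathrm d\omega}$-calculus can be read as a Büchi RA with $\varepsilon$-rules. Merging each reading rule with the $\varepsilon$-rules before and after it does not change which configurations are reachable at later positions.

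Data words carry the product of the discrete topology. We write $\mathbf\Sigma^0_\alpha$ and $\mathbf\Pi^0_\alpha$ for the Borel classes. In particular, $\mathbf\Pi^0_\omega$ consists of the countable intersections of sets of finite Borel rank. An analytic set is *complete* if every analytic subset of $\mathbb N^\omega$ reduces to it by a continuous map. Such a set is not Borel. Every $L(\sigma)$ is analytic, since it is a projection of the Borel set of words paired with accepting runs.

We use two standard facts [10, 27.12 and 31.2].

- The set of linear orders on $\mathbb N$ that are not well-orders is complete analytic. By adding a top element, we may restrict to orders in which $0$ is greatest.
- The ranks of the members of an analytic set of well-founded trees on a countable set have a countable upper bound.

## 3. Depth of a system of equations

Fix a system $\sigma$ and a word $w$. Write $c\rhd c'$ if $c'$ is marked and $c\to^+c'$. By [2, Lemma 2], the circular clause says that $c$ is satisfied if and only if $c\rhd c'$ for some satisfied $c'$. Its intended solution is the greatest one. This is the set of *live* configurations, those that start an infinite $\rhd$-chain.

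**Definition 1.** Let $X_0$ be the set of all configurations, let
$$X_{\alpha+1}=\{c\mid c\rhd c'\text{ for some }c'\in X_\alpha\},$$
and take intersections at limit ordinals. Let $L_\alpha(\sigma)$ be the set of words for which $c_{\rm in}\in X_\alpha$. The *depth* of $\sigma$ is the least $\alpha$ with $L_\alpha(\sigma)=L(\sigma)$.

A configuration that is not live has a countable *rank*
$$\mathrm{rk}(c)=\sup\{\mathrm{rk}(c')+1\mid c\rhd c'\}.$$
By induction, $c\in X_\alpha$ if and only if $c$ is live or $\mathrm{rk}(c)\ge\alpha$. Hence the depth is the supremum of $\mathrm{rk}(c_{\rm in})+1$ over all $w\notin L(\sigma)$, and it is at most $\omega_1$. Ranks do not increase along a path, and they decrease whenever the path enters a marked configuration. Since $\rhd$ is transitive, every ordinal below $\mathrm{rk}(c)$ is the rank of some $c'$ with $c\rhd c'$.

We also use a second sequence of approximations, which goes back to Rabin [11].

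**Definition 2.** Let $Z_0$ be the set of all configurations. For $n\ge1$, let
$$Y_n=\{c\mid c\rhd c'\text{ for some }c'\in Z_{n-1}\},$$
and let $Z_n$ be the set of configurations that start an infinite path inside $Y_n$. Let $K_n(\sigma)$ be the set of words for which $c_{\rm in}\in Z_n$.

Each $K_n(\sigma)$ is definable with the same registers in the alternation-free calculus, which allows arbitrary conjunctions. Take $Z_{0,V}=\mathtt{tt}$ and, for $1\le m\le n$,
$$
\begin{aligned}
Y_{m,V}&=\bigvee\big({\downarrow_R}\mathsf X(Y_{m,V'}\lor Z_{m-1,V'})\land\phi\big),\\
Z_{m,V}&=Y_{m,V}\land\bigvee\big({\downarrow_R}\mathsf X Z_{m,V'}\land\phi\big).
\end{aligned}
$$
The disjunctions range over the rules $(V,\phi,R,V')$, and $Z_{m-1,V'}$ is omitted unless $V'$ is an $\omega$-variable. The $Y$-variables take least solutions and the $Z$-variables take greatest solutions. No $Y$-variable and $Z$-variable depend on each other.

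**Lemma 1.** *For every system $\sigma$, every $n\ge1$ and every countable $\alpha$:*

1. $L(\sigma)\subseteq L_{\omega\cdot n}(\sigma)\subseteq K_n(\sigma)$;
2. $K_n(\sigma)\in\mathbf\Pi^0_{2n}$ *and* $L_\alpha(\sigma)\in\mathbf\Sigma^0_{\alpha+1}$.

*Proof.* (1) Let $\lambda$ be a limit ordinal and $c\in X_\lambda$. For every $\beta<\lambda$, we have $c\in X_{\beta+1}$, so some successor of $c$ is in $X_\beta$. As $c$ has finitely many successors, one of them is in $X_\lambda$. Therefore
$$\text{every member of }X_\lambda\text{ starts an infinite path inside }X_\lambda.\tag{1}$$
If $X_{\omega\cdot n}\subseteq Z_n$, then $X_{\omega\cdot(n+1)}\subseteq X_{\omega\cdot n+1}\subseteq Y_{n+1}$, and (1) gives $X_{\omega\cdot(n+1)}\subseteq Z_{n+1}$. The claim follows by induction.

(2) We bound the complexity of the set of words for which a given configuration belongs to $Y_n$, $Z_n$ or $X_\alpha$. Whether a given finite sequence of configurations is a path depends on a fixed finite prefix of the word. By König's lemma, $c\in Z_n$ if and only if $c$ starts paths of all finite lengths inside $Y_n$. By induction, membership in $Y_n$ is $\mathbf\Sigma^0_{2n-1}$ and membership in $Z_n$ is $\mathbf\Pi^0_{2n}$. For $X_\alpha$, a successor step takes a countable union. A limit step $\lambda$ takes a countable intersection of sets of lower classes, which is in $\mathbf\Pi^0_\lambda\subseteq\mathbf\Sigma^0_{\lambda+1}$. ∎

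**Example 1.** Consider the system
$$I=\mathsf XI\lor{\downarrow}\mathsf XU,\qquad U=\mathsf XU\lor(\mathsf XW\land p\land{\uparrow}),\qquad W={\downarrow}\mathsf XU,$$
with main variable $I$ and $\omega$-variable $W$. Identify $\mathbb D$ with $\mathbb N$, and list its two-element subsets so that each appears infinitely often. Given a linear order $\prec$, replace each subset $\{d,e\}$, where $e\prec d$, by $(\{p\},d)(\emptyset,e)$. The resulting word depends continuously on $\prec$, and it satisfies the system if and only if $\prec$ has an infinite decreasing sequence. So the language is complete analytic, and by Lemma 1 the depth is $\omega_1$.

## 4. The gap for systems with one register

**Theorem 1.** *For a system $\sigma$ with one register, the following are equivalent.*

1. *The depth of $\sigma$ is countable.*
2. *$L(\sigma)$ is Borel.*
3. *$L(\sigma)$ is not complete analytic.*
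4. $L(\sigma)=\bigcap_nK_n(\sigma)$.
5. *The depth of $\sigma$ is at most $\omega^2$.*

*When these conditions hold, $L(\sigma)\in\mathbf\Pi^0_\omega$.*

Lemma 1 gives $1\Rightarrow2$, $4\Rightarrow5$ and the last assertion. The implications $2\Rightarrow3$ and $5\Rightarrow1$ are immediate. The remaining implication $3\Rightarrow4$ is a consequence of Lemmas 2–5 below.

For these lemmas, suppose that condition 4 fails. Fix a word $w\notin L(\sigma)$ that belongs to every $K_n(\sigma)$. From a linear order $\prec$ we will continuously construct a word $w_\prec$ that satisfies $\sigma$ exactly when $\prec$ is not a well-order.

Paths and ranks always refer to $w$. *Reachable* means reachable from $c_{\rm in}$. Every reachable configuration has a rank, and there are finitely many at each position.

### 4.1 Exchanging data values

Let $S(d,i)$ be the set of variables $V$ such that $(V,d,i)$ is reachable. Let $\pi_0,\pi_1,\ldots$ be permutations of $\mathbb D$ satisfying
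$$S(\pi_i(d),i)=S(d,i)\quad\text{for all }d\text{ and }i.\tag{2}$$
A *jumping run* is a sequence $(V_i,e_i,i)_{i\in\mathbb N}$ that starts with $c_{\rm in}$ and satisfies
$$(V_i,\pi_i(e_i),i)\to(V_{i+1},e_{i+1},i+1).$$
It *jumps* at $i$ if $\pi_i(e_i)\ne e_i$. It is *accepting* if infinitely many $V_i$ are $\omega$-variables. By (2) and induction, all its configurations, before and after jumps, are reachable.

**Lemma 2.** *There is a word $w'$, whose $i$-th element depends only on $w$ and $\pi_0,\ldots,\pi_i$, such that $w'\in L(\sigma)$ if and only if there is an accepting jumping run.*

*Proof.* Let $\tau_i=\pi_i\circ\cdots\circ\pi_0$, with $\tau_{-1}$ the identity. Let the $i$-th element of $w'$ be $(b_i,\tau_i^{-1}(d_i))$. Rules are invariant under permutations of $\mathbb D$. Hence $(V,a,i)\to(V',a',i+1)$ holds for $w'$ if and only if $(V,\tau_i(a),i)\to(V',\tau_i(a'),i+1)$ holds for $w$. The substitution $e_i=\tau_{i-1}(a_i)$ is therefore a bijection from runs $(V_i,a_i,i)_i$ on $w'$ to jumping runs, and it preserves variables. ∎

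### 4.2 Threads

A *thread* is an infinite path that starts at a reachable configuration. Let $\Theta$ be the set of threads. We write $T(i)=(V_T(i),d_T(i),i)$ for the configuration of $T$ at position $i$, when it exists. The ranks along $T$ are eventually constant, and $\mathrm{rk}(T)$ denotes their final value.

A thread $T$ *spawns* $T'$ *at* $i$ if $T(i)\rhd c$, where $c$ is the first configuration of $T'$. A *source* of a set $\mathcal F\subseteq\Theta$ is a member of $\mathcal F$ that, at each of its positions, spawns some member of $\mathcal F$.

**Lemma 3.** *There is an ultrafilter $\mathcal V$ on $\Theta$ every member of which has a source.*

*Proof.* It suffices to show that finitely many sets without sources cannot cover $\Theta$. Their complements then have the finite intersection property, and any ultrafilter containing all these complements is as required.

Suppose that sets $\mathcal F_1,\ldots,\mathcal F_h$ without sources cover $\Theta$. We construct threads $T_0,\ldots,T_h$ with $T_a$ inside $Y_{h+1-a}$. The thread $T_0$ exists because $c_{\rm in}\in Z_{h+1}$. Given $T_a$ with $a<h$, select one of the sets that contains it. Choose a position $i$ at which $T_a$ spawns no member of that set. Since $T_a(i)\in Y_{h+1-a}$, we have $T_a(i)\rhd c$ for some $c\in Z_{h-a}$. Let $T_{a+1}$ be an infinite path from $c$ inside $Y_{h-a}$.

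At the chosen position, $T_a$ spawns all of $T_{a+1},\ldots,T_h$. So none of these belongs to the set selected for $T_a$. Thus the $h$ selected sets are distinct and $T_h$ belongs to none of them, a contradiction. ∎

Fix such a $\mathcal V$ and a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. "Almost all" refers to $\mathcal V$ for threads and to $\mathcal U$ for positions. For an ordinal-valued function $f$ defined almost everywhere, let $\mathrm{ub}\,f$ be the least ordinal $\gamma$ such that $f<\gamma$ almost everywhere. By minimality,
$$\text{for each }\beta<\mathrm{ub}\,f,\qquad\beta\le f<\mathrm{ub}\,f\ \text{ almost everywhere.}\tag{3}$$

For each thread $T$, the pair $\big(V_T(i),S(d_T(i),i)\big)$ takes finitely many values, so it is constant for almost all $i$. For almost all $T$, this constant is one and the same pair $(V_*,S_*)$. For these threads and for $P\in S_*$, define
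$$
\begin{aligned}
T[P,i]&=(P,d_T(i),i),\\
\nu(T,P)&=\mathrm{ub}\big(i\mapsto\mathrm{rk}(T[P,i])\big),\\
N(P)&=\mathrm{ub}\big(T\mapsto\nu(T,P)\big).
\end{aligned}
$$
The configurations $T[P,i]$ are those affected when we exchange the value held by $T$.

By (3) and the finiteness of $S_*$, there is a set $\Theta_0\in\mathcal V$ of such threads for which the following hold for all $T\in\Theta_0$ and $P,P'\in S_*$.

- **(a)** $\nu(T,P)<N(P)$. If $N(P')<N(P)$, then $N(P')\le\nu(T,P)$.
- **(b)** If $N(P)$ is a successor ordinal, then $\nu(T,P)+1=N(P)$.
- **(c)** Whether $\nu(T,P')\le\nu(T,P)$ holds does not depend on $T$.

Note that $\nu(T,V_*)=\mathrm{rk}(T)+1$. A source of $\Theta_0$, at a position where its rank is already final, spawns a member of $\Theta_0$ of smaller rank. So ranks are not constant on $\Theta_0$, and by (b), $N(V_*)$ is a limit ordinal.

For $T,T'\in\Theta_0$, say that $T'$ is *above* $T$ if $\nu(T',P')>\nu(T,P)$ for all $P,P'\in S_*$ such that $N(P)=N(P')$ is a limit ordinal. In particular, this implies $\mathrm{rk}(T')>\mathrm{rk}(T)$. For each $T\in\Theta_0$, almost all threads are above $T$, by (3) with $\beta=\nu(T,P)+1$.

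### 4.3 Transformation from linear orders into data words

Let $\prec$ be a linear order on $\mathbb N$ in which $0$ is greatest. The *parent* of $u>0$ is the $\prec$-least $v$ such that $v<u$ and $u\prec v$.

At stage $j$, each number $u\le j$ is represented by a new thread $T_{j,u}$, and the thread of the parent of $j+1$ spawns a thread for $j+1$. Put $r_{-1}=0$. Stage $j=0,1,\ldots$ has three steps.

**Step 1.** Go through $u\in\{0,\ldots,j\}$ in $\prec$-increasing order. Let $\mathcal F_{j,u}$ be the set of threads in $\Theta_0$ that are above all threads chosen so far. This set belongs to $\mathcal V$. Choose a source $T_{j,u}$ of it.

**Step 2.** Let $O_j$ be the finite set consisting of $0$ and the ordinals $\mathrm{rk}(c)$ and $\mathrm{rk}(c)+1$ for reachable $c$ at positions up to $r_{j-1}$. Choose a position $r_j>r_{j-1}$ such that every thread $T$ chosen so far satisfies the following.

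- **(d)** $T(r_j)$ exists, has variable $V_*$ and rank $\mathrm{rk}(T)$, and $S(d_T(r_j),r_j)=S_*$.
- **(e)** $\beta\le\mathrm{rk}(T[P,r_j])<\nu(T,P)$ for all $P\in S_*$ and all $\beta\in O_j$ with $\beta<\nu(T,P)$.

There are finitely many requirements, and each holds at almost all positions.

**Step 3.** Let $v$ be the parent of $j+1$. Choose $T_{j,j+1}\in\mathcal F_{j,v}$ that is spawned by $T_{j,v}$ at $r_j$.

The order of these choices gives two properties.

- **(f)** Every thread of a stage is above every thread of an earlier stage.
- **(g)** If $u\le j$, $u'\le j+1$ and $u\prec u'$, then $T_{j,u'}$ is above $T_{j,u}$.

For $u'=j+1$, property (g) holds because $u\prec j+1\prec v$, so $T_{j,u}$ was chosen before $\mathcal F_{j,v}$ was defined.

All chosen threads have distinct ranks. Indeed, a thread chosen in Step 1 has greater rank than all earlier ones. The rank of $T_{j,j+1}$ is less than that of $T_{j,v}$ by (d), and greater than those of all threads chosen before $T_{j,v}$.

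For $j\ge1$, consider the threads $T_{j-1,u}$ and $T_{j,u}$ with $u\le j$. At $r_j$ they have the same variable and distinct ranks, so they hold distinct values. Let $\pi_{r_j}$ exchange the values of $T_{j-1,u}$ and $T_{j,u}$ for each $u\le j$, and fix all other values. Let every other $\pi_i$ be the identity. Condition (2) follows from (d).

Let $w_\prec$ be the word given by Lemma 2. We make all choices by fixed choice functions. Then stage $j$ depends only on the restriction of $\prec$ to $\{0,\ldots,j+1\}$, so $w_\prec$ depends continuously on $\prec$.

**Lemma 4.** *If $\prec$ is not a well-order, then $w_\prec\in L(\sigma)$.*

*Proof.* Let $J$ be the set of numbers that start an infinite $\prec$-decreasing sequence. It contains $0$, is upward closed under $\prec$, and has no $\prec$-least element. Let $0=u_0<u_1<\cdots$ be the members of $J$ that are $\prec$-below all numerically smaller members of $J$. There are infinitely many, and the parent of $u_{a+1}$ is $u_a$.

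We construct a jumping run that leaves position $r_j$ from $T_{j,u}(r_j)$, where $u$ is the last $u_a$ with $u_a\le j$. It begins with a path from $c_{\rm in}$ to $T_{0,0}(r_0)$. If $j+1$ is not one of the $u_a$, it follows $T_{j,u}$ to position $r_{j+1}$ and jumps to $T_{j+1,u}$. Otherwise $u$ is the parent of $j+1$. The run then goes to the marked first configuration of $T_{j,j+1}$, follows that thread to $r_{j+1}$, and jumps to $T_{j+1,j+1}$. The second case occurs infinitely often, so the jumping run is accepting. ∎

**Lemma 5.** *If $\prec$ is a well-order, then $w_\prec\notin L(\sigma)$.*

*Proof.* Suppose that there is an accepting jumping run. It jumps infinitely often, since otherwise a reachable configuration would be live. The part between two consecutive jumps is an ordinary path
$$T[P,r_j]\to^+T'[P',r_{j'}],\qquad j<j',$$
which we call a *segment*. Here $P,P'\in S_*$, the thread $T$ belongs to stage $j-1$ or $j$, and $T'$ belongs to stage $j'-1$ or $j'$. Call a segment *marked* if it contains a marked configuration after its first one. Infinitely many segments are marked.

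We claim that every segment satisfies
$$\nu(T',P')\le\nu(T,P),\quad\text{strictly if the segment is marked.}\tag{4}$$
Let $\beta=\mathrm{rk}(T[P,r_j])$. Then $\beta<\nu(T,P)$ by (e), and $\beta,\beta+1\in O_{j'}$. The last configuration of the segment has rank less than $\beta+1$, so (e) at stage $j'$ gives $\nu(T',P')\le\beta+1$. If the segment is marked, that rank is less than $\beta$, and (e) gives $\nu(T',P')\le\beta$. This proves (4).

It follows that $N(P')\le N(P)$, since otherwise (a) would give $\nu(T',P')\ge N(P)>\nu(T,P)$. Jumps do not change the variable. So, after discarding finitely many segments, we may assume that $N(P)=N(P')=\gamma$ for a fixed ordinal $\gamma>0$.

(i) Suppose that $\gamma$ is a successor. By (b), equality holds in (4) for every segment. So no segment is marked, a contradiction.

(ii) Suppose that $\gamma$ is a limit. By (4), $T'$ is not above $T$. By (f), the stage of $T'$ is at most that of $T$. This forces $j'=j+1$, and both threads belong to stage $j$. Thus $T=T_{j,u}$ and $T'=T_{j,u'}$ for some $u\le j$ and $u'\le j+1$. By (g), $u'\preceq u$. The next segment starts on $T_{j+1,u'}$.

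The indices $u$ of successive segments therefore form a $\prec$-nonincreasing sequence. Since $\prec$ is a well-order, it is eventually constant. From then on, $T'=T$ in every segment. By (4), the variables at successive jumps do not increase in the fixed preorder on $S_*$ given by (c), and they decrease strictly at every marked segment. This is impossible because $S_*$ is finite. ∎

By Lemmas 4 and 5, $L(\sigma)$ is complete analytic. This completes the proof of Theorem 1.

The same gap holds if we ask for convergence at all configurations, as in the usual definition of closure ordinals.

**Corollary 1.** *For a system with one register, either $X_{\omega^2}$ is the set of live configurations for every word, or no countable ordinal has this property.*

*Proof.* A configuration $(V,d,i)$ behaves as the initial configuration of the system with main variable $V$, on the suffix from $i$ with $d$ and $\bot$ exchanged. Apply Theorem 1 to each choice of main variable. ∎

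## 5. Systems of every depth up to $\omega^2$

**Theorem 2.** *The depths of systems without registers are exactly the ordinals below $\omega^2$. The depths of systems with one register are exactly the ordinals up to and including $\omega^2$, together with $\omega_1$.*

Theorem 2 follows from Theorem 1, Example 1 and the next two lemmas. The first adapts a familiar argument that bounds ranks by the width of the graph of runs [12].

**Lemma 6.** *The depths of systems without registers are exactly the ordinals below $\omega^2$.*

*Proof.* Let the system have $t$ variables, and suppose that $\mathrm{rk}(c_{\rm in})\ge\omega\cdot(t+1)$ on a word outside its language. Then there are configurations of rank $\omega\cdot n$ for $n=1,\ldots,t+1$. By (1), each starts an infinite path of constant rank. These $t+1$ paths are disjoint, but each position has only $t$ configurations. Hence the depth is at most $\omega\cdot(t+1)$.

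Conversely, consider the equations
$$A_0=\mathtt{ff},\qquad B_n=(\mathsf XB_n\land p)\lor\mathsf XA_n,\qquad A_{n+1}=\mathsf XA_{n+1}\lor\mathsf XB_n,$$
where the $B_n$ are the $\omega$-variables. Suppose that $p$ fails infinitely often, and let $\ell_i$ be the number of consecutive positions satisfying $p$ from $i$ on. By induction, $A_n$ has rank at most $\omega\cdot n$, and $B_n$ has rank at most $\omega\cdot n+\ell_i$ at position $i$. Both bounds are attained when the $\ell_i$ are unbounded. On the remaining words, $A_n$ and $B_n$ are live for $n\ge1$, and $B_0$ is live or has finite rank.

So main variable $B_n$ gives depth $\omega\cdot(n+1)$. Adding $\omega$-variables $C_0=\mathsf XA_n$ and $C_{h+1}=\mathsf XC_h$ for $h<m$, with main variable $C_m$, gives depth $\omega\cdot n+m+1$. A system satisfied by all words has depth $0$. ∎

**Lemma 7.** *There is a system with one register whose depth is $\omega^2$.*

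*Proof.* We use three letters $s,a,b$, each tested by an atomic proposition. A *block* is a finite word of the form
$$(s,d_1)\ (a,d_2)(b,d_1)^+\ (a,d_3)(b,d_2)^+\cdots(a,d_m)(b,d_{m-1})^+,$$
where $m\ge1$ and the $d_h$ are distinct. It *lists* $d_1,\ldots,d_m$ in this order. A data word is *well formed* if it is an infinite sequence of blocks and every value listed in a block is also listed in the next.

The words that are not well formed are definable with one register. The condition on letters is $\omega$-regular. Every other violation is detected by guessing a position and storing its value: a value listed twice in a block, a wrong value at a $b$-position, or a value missing from the next block.

Let $\sigma$ be the disjunction of such a system and the following one, whose main variable is $I$ and whose $\omega$-variables are $F'$ and $G'$:
$$
\begin{aligned}
I&=\mathsf XI\lor{\downarrow}\mathsf XF\lor{\downarrow}\mathsf XG,\\
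F&=\mathsf XF\lor(\mathsf XF'\land\neg b\land{\uparrow}),&
F'&=(\mathsf XF'\land\neg s)\lor({\downarrow}\mathsf XF\land a),\\
G&=\mathsf XG\lor(\mathsf XG'\land a\land{\uparrow}),&
G'&={\downarrow}\mathsf XG.
\end{aligned}
$$
In a block, a run in $F$ may replace its value by any value listed later. A run in $G$ may replace its value by the one listed immediately before it. Both may wait indefinitely. On a well-formed word, such a run is accepting exactly when it makes infinitely many replacements.

We first show that a word $w\notin L(\sigma)$ has finitely many data values. Such a word is well formed. For each value $d$ in it, the following holds for all sufficiently late blocks:
$$\text{a value listed after }d\text{ is also listed after }d\text{ in the next block.}\tag{5}$$
Otherwise a run in $F$ could go from $d$ to another value and back infinitely often. By (5), the relative order of any two values is eventually constant. This defines a linear order $<$ on the values of $w$. It has no infinite increasing sequence, since a run in $F$ could follow one.

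If there are infinitely many values, there is therefore a sequence $e_0>e_1>\cdots$. A run in $G$ holding $e_h$ waits until $e_{h+1}$ is listed before $e_h$ and (5) holds permanently for $e_{h+1}$. It then makes one replacement per block until it holds $e_{h+1}$. By (5), its value stays after $e_{h+1}$ until this happens, so the next replacement is always possible. Either the run reaches each $e_h$ in turn, or it makes infinitely many replacements on the way to one of them. In both cases it is accepting, a contradiction.

For finite $D\subseteq\mathbb D$, the set $(\Sigma\times D)^\omega\setminus L(\sigma)$ is $\omega$-regular and hence Borel. The complement of $L(\sigma)$ is the countable union of these sets. By Theorem 1, the depth of $\sigma$ is at most $\omega^2$.

For the lower bound, fix $m\ge2$. Let every block list the same values $d_1,\ldots,d_m$, and let block $r$ repeat each $b$-element $r+1$ times. This word is well formed, and no run makes $m$ replacements, so it is outside $L(\sigma)$. For $2\le h<m$, a run in $F$ can pass from $d_h$ to $d_{h+1}$ through arbitrarily many marked configurations by waiting for a late block. By downward induction on $h$,
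$$\mathrm{rk}(F,d_h,i)\ge\omega\cdot(m-h)\qquad(2\le h\le m,\ i\in\mathbb N).$$
Thus $\mathrm{rk}(c_{\rm in})\ge\omega\cdot(m-2)$. Since $m$ is arbitrary, the depth is $\omega^2$. ∎

By Lemma 1, this example also shows that the intersection in condition 4 of Theorem 1 cannot in general be replaced by a finite one.

## 6. Systems with two registers

**Theorem 3.** *For every recursive ordinal $\alpha\ge2$, there are systems with two registers whose languages are $\mathbf\Sigma^0_\alpha$-complete and $\mathbf\Pi^0_\alpha$-complete, respectively. There is also a system with two registers whose depth is countable and greater than $\alpha$.*

*Proof.* A real-time one-counter Büchi automaton starts with counter value $0$. In each step it reads one letter, tests the counter for zero, and changes it by at most one. Finkel [8] proved that such automata recognize $\mathbf\Sigma^0_\alpha$-complete and $\mathbf\Pi^0_\alpha$-complete languages for every nonzero recursive $\alpha$. Let $M\subseteq\Gamma^\omega$ be one of these languages, and let $\#\notin\Gamma$.

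Let $E$ be the closed set of data words $z_0z_1\cdots$ with blocks
$$z_r=(x_r,d_0)(\#,d_1)\cdots(\#,d_{r+1}),$$
where $x_r\in\Gamma$ and $d_0,d_1,\ldots$ are distinct. A word is outside $E$ exactly when one of the following occurs, and each can be detected with two registers.

- Its letters do not form a word in $\Gamma\#(\Gamma\#^+)^\omega$.
- A value is repeated within a block.
- Two consecutive blocks begin with different values.
- Two adjacent values of a block are not adjacent, in the same order, in the next block.
- The last value of a block is not the last but one of the next block.

On $E$, a system can simulate one step of the counter automaton per block, representing counter value $m$ by holding $d_m$. Before block $r$ we have $m\le r$, so the required values are present. The zero test is a comparison with the first value of the block. An increment stores the value following $d_m$. A decrement stores a value in the other register, checks that $d_m$ comes next, and exchanges the roles of the registers.

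We obtain a system $\sigma$ whose language consists of the words outside $E$ and the words in $E$ with $x_0x_1\cdots\in M$. The map from $E$ to $x_0x_1\cdots$ is continuous and has a continuous right inverse. Since $E$ is closed and $\alpha\ge2$, the language $L(\sigma)$ is complete for the same class as $M$.

For the last assertion, choose $\sigma$ so that $L(\sigma)$ is $\mathbf\Pi^0_{\alpha+1}$-complete. By Lemma 1, its depth exceeds $\alpha$. Map each word to the tree of finite sequences $c_1,\ldots,c_n$ with $c_{\rm in}\rhd c_1\rhd\cdots\rhd c_n$. This map is continuous. For a word outside $L(\sigma)$, the tree is well founded and its root has rank $\mathrm{rk}(c_{\rm in})$. The complement of $L(\sigma)$ is Borel, so its image is analytic and these ranks have a countable upper bound. Hence the depth is countable. ∎

## 7. Conclusion

We determined how often the circular clause of $\mu^\downarrow_{\mathrm d\omega}$-calculus has to be unfolded for systems with one register. Either $\omega^2$ unfoldings suffice or no countable number does, and the bound $\omega^2$ is attained. The two cases correspond to Borel and complete analytic languages. A second register removes the gap.

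We have not shown that the Borel bound $\mathbf\Pi^0_\omega$ is optimal. It remains open whether every Borel language of a system with one register has finite Borel rank, and whether it is definable by a single alternation-free system with additional registers.
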